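# A Matrix Caro–Wei Number Determines the Minimax Regret of Linear Contextual Bandits with Side-Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which recommending an item to a user also reveals how that user's neighbors in a graph $\mathcal G$ rate it. We identify the graph parameter that controls the worst-case regret. With i.i.d. contexts, $K$ arms per context and a long horizon $T$, the minimax regret on every graph is $\Omega(\sqrt{\Phi_dT})$ and $O(\sqrt{\Phi_dT\log K})$. Here $\Phi_d(\mathcal G)$ is the largest value of a Caro–Wei sum whose weights are $d\times d$ matrices. Neither the independence number nor the clique cover number can take its place. It can exceed the former polynomially already in dimension 9, and on dense random graphs it is exponentially smaller than the latter. We also show that the independence-number bound conjectured by Dubey and Pentland for decentralized linear bandits fails for every algorithm that pools regression statistics over neighborhoods.

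## 1 Introduction

Recommender systems often describe items by feature vectors and model each user's response as a linear function of them. When the users belong to a social network, one recommendation can yield several responses, since the recipient's friends can be asked about the same item. Singh et al. (2020) formalized these side-observations and studied the logarithmic regret attainable on a fixed instance.

We ask how much the network helps in the worst case. For arms without features, the answer on undirected graphs is the independence number $\alpha(\mathcal G)$. For linear rewards, existing analyses of neighborhood data split the graph into cliques and pay for the clique cover number $\bar\chi(\mathcal G)$. On a typical graph with $N$ nodes, these numbers have orders $\log N$ and $N/\log N$. Whether $\alpha$ can replace $\bar\chi$ has been an open question.

We show that it cannot, and we find the correct parameter. Our starting point is the main idea of Singh et al.: allocate plays through an optimization problem in which each user's information matrix is summed over the user's neighborhood. We give each context a fixed budget of plays in this problem. The largest value that the problem can then take is controlled by a single graph invariant, and the same invariant yields a lower bound for all algorithms.

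### 1.1 Related Work

*Side-Observations without Features*: Mannor and Shamir (2011) introduced feedback graphs on arms and obtained regret in terms of $\alpha$. Balseiro et al. (2018) placed the graph on contexts, as we do. For $K$ unstructured arms and stochastic rewards, they prove regret $\tilde O(\sqrt{\bar\chi KT})$. For undirected graphs and a known context distribution, their bounds give $\tilde\Theta(\sqrt{\alpha KT})$. Wen et al. (2024) combine a graph on arms with feedback across contexts.

*Linear Bandits on Networks*: Dubey and Pentland (2020a,b) study agents whose messages are dropped after $\gamma$ hops, and bound regret through clique covers of the graph power $\mathcal G_\gamma$. They conjecture (2020b, Section 5) that the overhead $\sqrt{\bar\chi(\mathcal G_\gamma)\gamma}$ can be improved to $\sqrt{\alpha(\mathcal G_\gamma)+\gamma}$. If agents with a common parameter may relay aggregates without limit, the graph enters only additively (Amani and Thrampoulidis, 2021). Cesa-Bianchi et al. (2013) assume that neighbors have similar parameters. We assume no relation between them.

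*Allocation Problems*: The problem of Singh et al. extends that of Lattimore and Szepesvári (2017). Our objective resembles the multi-client G-optimal design of Huang et al. (2021), in which a server pools all the data. That design is analyzed through a single log-determinant, following Kiefer and Wolfowitz (1960). With overlapping neighborhoods each user has a different log-determinant, so we use an equilibrium of a game.

### 1.2 Our Contributions

1. We define $\Phi_d(\mathcal G)$ and prove that it determines the long-horizon minimax regret for every graph and dimension, within a factor $O(\sqrt{\log K})$ (Theorems 1 and 3).
2. For arbitrary context sequences, we replace the clique cover number by an orthogonal rank, which can be far smaller (Theorem 2).
3. We construct graphs on which $\Phi_d$ greatly exceeds $d\alpha$, and show that $\Phi_d$ is small on random graphs (Theorems 4 and 5).
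4. We refute the conjecture of Dubey and Pentland for algorithms that pool their neighbors' regression statistics (Theorem 6).

## 2 Problem Setting

The users are the $N$ nodes of an undirected graph $\mathcal G$. The set $\mathcal N_i$ consists of $i$ and its neighbors. User $i$ has an unknown vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$.

There are $M$ contexts. Context $c$ specifies a user $i_c$ and a nonempty set $\mathcal U_c$ of at most $K$ arms in the unit ball, where $K\ge2$. The learner knows the graph, the list of contexts and the horizon $T\ge2$.

In round $t$, a context $c_t$ is drawn independently from an unknown distribution $p$. The learner sees $c_t$, plays $U_t\in\mathcal U_{c_t}$, and observes
$$Y_j(t)=\langle U_t,\theta_j\rangle+\eta_j(t),\qquad j\in\mathcal N_{i_{c_t}}.$$
The noises are independent standard Gaussians.

**Notation**: The letter $C$ denotes absolute constants, and $H^\dagger$ is the pseudoinverse of $H$. For $H\succeq0$ we write
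$$\|x\|^2_{H^{-1}}:=\sup_y\{2\langle x,y\rangle-y^\top Hy\}.\tag{1}$$
This equals $x^\top H^\dagger x$ on the range of $H$ and is infinite elsewhere. It is nonincreasing, convex and lower semicontinuous in $H$. We also use that every real square matrix satisfies
$$\operatorname{trace}(Q)^2\le\operatorname{rank}(Q)\,\|Q\|_F^2.\tag{2}$$

**Learning Algorithm and Regret**: An algorithm chooses $U_t$, possibly at random, from $c_t$ and the past. Its regret is
$$R(T):=\mathbb E\sum_{t=1}^T\max_{u\in\mathcal U_{c_t}}\langle u-U_t,\theta_{i_{c_t}}\rangle .$$
For given $\mathcal G,d,M,K$, let $R^\star(T)$ be the infimum over algorithms of the worst-case regret.

### 2.1 Preliminaries

**Definition 1** (Matrix Caro–Wei number). Let
$$\Phi_d(\mathcal G):=\sup\sum_i\operatorname{trace}(A_iH_i^\dagger),\qquad H_i:=\sum_{j\in\mathcal N_i}A_j,$$
where the supremum is over positive semidefinite $d\times d$ matrices $A_1,\dots,A_N$.

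The weighted Caro–Wei inequality, used by Mannor and Shamir (2011), says that $\Phi_1=\alpha$. Diagonal matrices, which correspond to unstructured arms, therefore give at most $d\alpha$.

**Definition 2** (Packing). A packing is a finite family of users $i_c$, weights $\lambda_c>0$ and vectors $x_c,y_c\in\mathbb R^d$ such that:

- (P1) if $i_c=i_{c'}$, then $\langle x_{c'},y_c\rangle=\mathbf 1\{c=c'\}$;
- (P2) for every $c$, we have $\sum_{c':\,i_{c'}\in\mathcal N_{i_c}}\lambda_{c'}\langle x_{c'},y_c\rangle^2\le1$.

Its weight is $\Lambda:=\sum_c\lambda_c$.

By (P1), each user occurs at most $d$ times. Packings are a weighted, approximate relative of the fitting matrices of Haemers (1979) and the projective packings of Roberson (2013).

**Definition 3** (Orthogonal rank). Let $\xi(\mathcal G)$ be the least dimension containing unit vectors $z_1,\dots,z_N$ with $z_i\perp z_j$ whenever $j\notin\mathcal N_i$.

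Appendix A proves that $\Phi_d$ is the supremum of the weights of packings, and that
$$d\,\alpha\le\Phi_d\le d\,\xi\le d\,\bar\chi .$$

## 3 Lower Bounds

Each packing gives a family of instances on which side-observations are of little use.

**Theorem 1.** *Take a packing of weight $\Lambda$, and let $T\ge\Lambda d^2\max_c\|x_c\|^2\max_c\|y_c\|^2$. Every algorithm has*
$$R(T)\ge\tfrac14\sqrt{\Lambda T}$$
*on some instance with $K=2$ and $M\le Nd$, even if it knows $p$.*

*Proof.* We use Assouad's method. Put $X=\max_c\|x_c\|$ and $\epsilon=\frac12\sqrt{\Lambda/T}$. Each member $c$ of the packing becomes a context with user $i_c$, arms $\pm x_c/X$ and probability $p_c=\lambda_c/\Lambda$. For a sign vector $\sigma$, set
$$\theta_i=\epsilon X\sum_{c:\,i_c=i}\sigma_cy_c .$$
The condition on $T$ gives $\|\theta_i\|\le1$. By (P1), the arm $\pm x_c/X$ has mean $\pm\sigma_c\epsilon$ in context $c$. A wrong choice thus costs $2\epsilon$.

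Flipping $\sigma_c$ changes only $\theta_{i_c}$, which is observed only in contexts whose user lies in $\mathcal N_{i_c}$. By the chain rule and (P2), the relative entropy between the two laws of the history is
$$T\sum_{c':\,i_{c'}\in\mathcal N_{i_c}}p_{c'}\frac{(2\epsilon\langle x_{c'},y_c\rangle)^2}{2}\le\frac{2T\epsilon^2}{\Lambda}=\frac12 .$$
Pinsker's inequality bounds their total variation distance by $1/2$.

Now draw $\sigma$ uniformly. Since $c_t$ is independent of the past, the learner errs in round $t$ with probability at least $1/4$. The average regret is therefore at least $T\epsilon/2=\frac14\sqrt{\Lambda T}$. ∎

## 4 Optimism based Algorithm

We first examine the simplest use of side-observations, which adds all of them to a ridge regression. Let $\rho:=1+\sqrt{2\log(NT)+d\log(1+T)}$.

> **Algorithm 1** (Pooled LinUCB). In round $t$, with $i=i_{c_t}$:
>
> 1. Form $V_t=I+\sum_sU_sU_s^\top$ and $\hat\theta=V_t^{-1}\sum_sY_i(s)U_s$. Both sums run over the rounds $s<t$ with $i_{c_s}\in\mathcal N_i$.
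> 2. Play a maximizer of $\langle u,\hat\theta\rangle+\rho\|u\|_{V_t^{-1}}$ over $\mathcal U_{c_t}$.

**Theorem 2.** *For any sequence of contexts, even an adaptively chosen one, Algorithm 1 satisfies*
$$R(T)\le2\rho\sqrt{2d\,\xi(\mathcal G)\,T\log(1+T)}+2 .$$

The proof is in Appendix B. This bound does not match Theorem 1 in general. To close the gap, we plan the plays of different contexts jointly.

## 5 Minimax Optimal Algorithm

Given budgets $b_c\ge0$ and nonempty sets $S_c\subseteq\mathcal U_c$, consider the convex problem
$$
\begin{aligned}
OPT(b,S):\quad&\min_{\beta\ge0}\ \sum_cb_c\,w_c(\beta)^2\quad\text{s.t. }\sum_{u\in S_c}\beta_{c,u}=b_c\ \ \forall c,\\
\text{where}\quad&H_i(\beta):=\sum_{c:\,i_c\in\mathcal N_i}\sum_{u\in S_c}\beta_{c,u}\,uu^\top .
\end{aligned}
$$
Here $w_c(\beta):=\max_{u\in S_c}\|u\|_{H_{i_c}(\beta)^{-1}}$ if $b_c>0$, and $w_c(\beta):=0$ otherwise. The matrices $H_i(\beta)$ are those of Singh et al. (2020).

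We use this problem within phased elimination (Lattimore and Szepesvári, 2020). The confidence multipliers shrink toward the horizon, as in Audibert and Bubeck (2009). Set
$$n_\ell=8^\ell,\quad J=\lceil\log_8T\rceil,\quad L=K+\lceil12\log(2MT)\rceil,\quad\kappa_\ell=\sqrt{2\log(Kn_J/n_\ell)} .$$
Let $m_{\ell,c}$ count the arrivals of $c$ in phase $\ell$, with $m_{0,c}=0$.

> **Algorithm 2.** Start with $S_{1,c}=\mathcal U_c$. For $\ell=1,\dots,J$:
>
> 1. *Allocation.* Set $b_{\ell,c}=m_{\ell-1,c}\mathbf 1\{m_{\ell-1,c}\ge L\}$. Let $\beta$ solve $OPT(b_\ell,S_\ell)$, and put $w_{\ell,c}=w_c(\beta)$. For each $c$, schedule $\lceil\beta_{c,u}\rceil$ plays of each $u\in S_{\ell,c}$.
> 2. *Play.* For $n_\ell$ rounds, make the next scheduled play of the arriving context $c$. If none remains, play any arm in $S_{\ell,c}$.
> 3. *Elimination.* If all scheduled plays were made, compute least-squares estimates $\hat\theta_i$ from the observations that these plays produced. For each $c$ with $b_{\ell,c}>0$, set
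> $$S_{\ell+1,c}=\Big\{u\in S_{\ell,c}:\max_{u'\in S_{\ell,c}}\langle u'-u,\hat\theta_{i_c}\rangle\le2\kappa_\ell w_{\ell,c}\Big\}.$$
> In all other cases, set $S_{\ell+1,c}=S_{\ell,c}$.

The algorithm does not need to know $\Phi_d$. Lemmas 3–5, used below, are proved in Appendix C.

**Theorem 3.** *Algorithm 2 satisfies*
$$R(T)\le C\sqrt{\Phi_d(\mathcal G)\,T\log K}+CM\big(K+\log(MT)\big)\log T .$$

*Proof.* We let all $J$ phases finish. This takes at most $10T$ rounds and can only increase the regret.

Lemma 4 gives an event $F$, determined by the arrivals, with $\mathbb P(F^c)\le1/T$. Each round costs at most 2, so $F^c$ contributes at most 20. Fix an arrival sequence in $F$. The remaining expectations are over the noise.

By Lemma 4, $n_{\ell-1}p_c\le2b_{\ell,c}$ whenever $b_{\ell,c}>0$. By Lemma 3, $OPT$ has value at most $\Phi_d$. Hence
$$\sum_cp_cw_{\ell,c}\le\Big(\sum_cp_cw_{\ell,c}^2\Big)^{1/2}\le\Big(\frac{2\Phi_d}{n_{\ell-1}}\Big)^{1/2}=4\sqrt{\frac{\Phi_d}{n_\ell}} .\tag{3}$$

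The first phase costs at most 16. Consider context $c$ in phase $\ell+1$, and apply Lemma 4.

- If $b_{\ell,c}=0$, the context arrives at most $256L$ times. All such cases together cost at most $512LMJ$.
- If $b_{\ell,c}>0$, it arrives at most $16n_\ell p_c$ times. By Lemma 5, each arrival has expected cost at most $\mathbb E\big[4\kappa_\ell w_{\ell,c}+2\sum_{k\le\ell}(n_k/n_J)w_{k,c}\big]$.

Using (3) and $\sum_{\ell<J}n_\ell\le n_J$, the second case contributes at most
$$256\sum_{\ell\le J}\kappa_\ell\sqrt{\Phi_dn_\ell}+128\sum_{k\le J}\sqrt{\Phi_dn_k}.$$
Substitute $j=J-\ell$ and use $\kappa_\ell\ge1$. The expression is then at most
$$384\sqrt{\Phi_dn_J}\sum_{j\ge0}8^{-j/2}\sqrt{2\log(K8^j)}\le C\sqrt{\Phi_dT\log K}.\qquad∎$$

Combining this with Theorem 1, for a packing of weight at least $\frac{16}{25}\Phi_d$, gives the characterization.

**Corollary 1.** *For every graph $\mathcal G$ and all $d\ge1$, $K\ge2$ and $M\ge Nd$,*
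$$\tfrac15\sqrt{\Phi_d(\mathcal G)}\le\liminf_{T\to\infty}\frac{R^\star(T)}{\sqrt T}\le\limsup_{T\to\infty}\frac{R^\star(T)}{\sqrt T}\le C\sqrt{\Phi_d(\mathcal G)\log K}.$$

## 6 Examples

On perfect graphs $\alpha=\bar\chi$, so $\Phi_d=d\alpha$. The following results, proved in Appendix D, show that general graphs behave differently.

**Theorem 4.** *Each of the following holds for an infinite sequence of graphs with $N\to\infty$.*

*(a) For any fixed $\epsilon>0$: $\alpha\le N^\epsilon$, while $\Phi_d\ge N$ for some $d\le(\log N)^{O_\epsilon(1)}$. The complements have $\xi\le d$ and $\bar\chi\ge N^{1-\epsilon}$.*

*(b) For any fixed $k$: $\alpha$ stays bounded, while $\Phi_d\ge d^k$ along a sequence $d\to\infty$.*

*(c) $\alpha\le N^{35/36}$, while $\Phi_9\ge N/4$.*

*In each case, Theorem 1 applies from a horizon polynomial in $N$.*

The empty graph has $\Phi_d=Nd$. Thus in (a), side-observations save only a polylogarithmic factor, although $\alpha$ is very small. Part (b) excludes every regret bound of the form $f(\alpha)\operatorname{poly}(d)\sqrt T$. Part (c) excludes every bound of the form $f(d)\sqrt{\alpha T}$. Both conclusions survive additional factors polylogarithmic in $N$ and $T$.

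**Theorem 5.** *Let $N\ge2$ and $d\ge1$, and include each edge independently with probability $\nu>0$. With probability at least $1-1/N$,*
$$\Phi_d(\mathcal G)\le Cd^3\nu^{-1}\log N .$$

For $\nu=1/2$ and fixed $d,K$, the long-horizon minimax regret is therefore $\Theta(\sqrt{T\log N})$ with high probability over the graph. A clique cover gives only $O(\sqrt{TN/\log N})$.

*Decentralized agents*: Consider the model of Dubey and Pentland (2020b) with $\gamma=1$, Gaussian noise and no privacy constraint. All $N$ agents share one vector $\theta$, all act in every round, and their regrets are summed. Call an algorithm *pooling* if each agent's action depends only on:

- its own arm sets and history;
- independent randomness;
- the statistics $(UU^\top,YU,Y^2)$ of its neighbors' past plays $U$ and rewards $Y$.

Their algorithm exchanges information of this kind, and Algorithm 1 is pooling.

**Theorem 6.** *For each $\epsilon>0$ there are arbitrarily large connected graphs with $\alpha\le N^\epsilon$, and two-arm decision sets in dimension $d\le(\log N)^{O_\epsilon(1)}$, with the following property. For $T\ge d$, every pooling algorithm has regret at least $N\sqrt T/12$ for some $\|\theta\|\le1$.*

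Taking $T=N$ rules out regret $\operatorname{poly}(d,\log NT)\sqrt{\alpha NT}$ for pooling algorithms. The clique cover number can nevertheless be improved to $\xi$ in this model (Appendix B).

## 7 Discussion

We have shown that $\Phi_d$ plays the role for linear rewards that the independence number plays for unstructured arms. The characterization concerns finitely many i.i.d. contexts and long horizons, and it leaves a factor $\sqrt{\log K}$. For adversarial contexts, Theorems 1 and 2 give bounds that need not match. Theorem 1 covers all algorithms, whereas Theorem 6 does not cover agents that relay information beyond their neighborhoods. We do not know the smallest dimension in which $\Phi_d/\alpha$ is unbounded.

# Appendix

## A Auxiliary Results on Packings

**Lemma 1.** *$\Phi_d$ is the supremum of the weights of packings.*

*Proof.* Given a packing, let $A_i=\sum_{c:\,i_c=i}\lambda_cx_cx_c^\top$. Taking $y=y_c$ in (1) gives $\|x_c\|^2_{H_{i_c}^{-1}}\ge1$. Hence
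$$\sum_i\operatorname{trace}(A_iH_i^\dagger)=\sum_c\lambda_c\|x_c\|^2_{H_{i_c}^{-1}}\ge\Lambda.$$

Conversely, given matrices $A_i$, write $(H_i^\dagger)^{1/2}A_i(H_i^\dagger)^{1/2}=\sum_k\lambda_{ik}e_{ik}e_{ik}^\top$ with $\lambda_{ik}>0$ and orthonormal $e_{ik}$. These vectors lie in the range of $H_i$. Put
$$x_{ik}=H_i^{1/2}e_{ik},\qquad y_{ik}=(H_i^\dagger)^{1/2}e_{ik}.$$
Then (P1) holds. Since $A_i\preceq H_i$, we have $A_i=\sum_k\lambda_{ik}x_{ik}x_{ik}^\top$. The sum in (P2) therefore equals $y_{ik}^\top H_iy_{ik}=1$. The weight of this packing is $\sum_i\operatorname{trace}(A_iH_i^\dagger)$. ∎

**Lemma 2.** *$d\alpha\le\Phi_d\le d\xi\le d\bar\chi$.*

*Proof.* For the first inequality, take $A_i=I$ on a largest independent set and $A_i=0$ elsewhere. For the last, assign one coordinate vector to each clique of a partition.

For the middle inequality, take a packing and vectors $z_i$ as in Definition 3, and define
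$$Q_{cc'}=\sqrt{\lambda_c\lambda_{c'}}\,\langle z_{i_c}\otimes y_c,\ z_{i_{c'}}\otimes x_{c'}\rangle .$$
This matrix has rank at most $d\xi$ and trace $\Lambda$. It vanishes when $i_{c'}\notin\mathcal N_{i_c}$, so (P2) gives $\|Q\|_F^2\le\Lambda$. By (2), $\Lambda\le d\xi$. ∎

## B Proof of Theorem 2

Apply Theorem 2 of Abbasi-Yadkori et al. (2011) to each user. It states that, with probability at least $1-\delta$, the ridge estimate satisfies
$$\|\hat\theta-\theta_i\|_{V_t}\le1+\sqrt{2\log(1/\delta)+\log\det V_t}$$
at all times. For $\delta=1/(NT)$, the right side is at most $\rho$. The failure event contributes at most 2 to the regret. Outside it, round $t$ costs at most $2\rho\|U_t\|_{V_t^{-1}}$.

We lift the features by a tensor product, a device also used by Cesa-Bianchi et al. (2013). With $z_i$ as in Definition 3, let $f_t=z_{i_{c_t}}\otimes U_t$ and $W_t=I+\sum_{s<t}f_sf_s^\top$. For $i=i_{c_t}$ and any $y$,
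$$\langle f_t,z_i\otimes y\rangle=\langle U_t,y\rangle,\qquad(z_i\otimes y)^\top W_t(z_i\otimes y)\le y^\top V_ty .$$
By (1), $\|U_t\|^2_{V_t^{-1}}\le\|f_t\|^2_{W_t^{-1}}\le1$. Since $v\le2\log(1+v)$ on $[0,1]$,
$$\sum_t\|f_t\|^2_{W_t^{-1}}\le2\log\det W_{T+1}\le2d\xi\log(1+T).$$
The Cauchy–Schwarz inequality completes the proof. ∎

In the decentralized model of Section 6, replace $T$ by $NT$ in $\rho$, and add $N$ lifted vectors per round. At most $d\xi\log_2(1+NT)$ rounds more than double $\det W_t$, and each costs at most $2N$. In any other round, the eigenvalues of $W_t^{-1}W_{t+1}$ lie in $[1,2]$. The squared widths of that round then sum to at most
$$\operatorname{trace}(W_t^{-1}W_{t+1}-I)\le2\log(\det W_{t+1}/\det W_t).$$
The total regret is thus $O\big((d\sqrt{\xi NT}+Nd\xi)\log(NT)\big)$.

## C Auxiliary Results used in Proof of Theorem 3

**Lemma 3.** *$OPT(b,S)$ attains its minimum, which is at most $\Phi_d$.*

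*Proof.* The objective is lower semicontinuous on a compact set, so the minimum is attained.

Fix $\tau>0$. Consider the game in which each $c$ with $b_c>0$ chooses its own allocation $(\beta_{c,u})_u$ and receives $\log\det(\tau I+H_{i_c}(\beta))$. The strategy sets are compact and convex. Each payoff is continuous, and is concave in the player's own strategy. Such a game has a pure equilibrium $\beta^\tau$ (Rosen, 1965, Theorem 1).

Write $G_i=\tau I+H_i(\beta^\tau)$. Since $i_c\in\mathcal N_{i_c}$, the derivative of $c$'s payoff in $\beta_{c,u}$ is $u^\top G_{i_c}^{-1}u$. At equilibrium, $c$ uses only arms that maximize this quantity. With $A_i=\sum_{c:\,i_c=i}\sum_u\beta^\tau_{c,u}uu^\top$, we obtain
$$\sum_cb_c\max_{u\in S_c}\|u\|^2_{G_{i_c}^{-1}}=\sum_i\operatorname{trace}(A_iG_i^{-1})\le\sum_i\operatorname{trace}\big(A_iH_i(\beta^\tau)^\dagger\big)\le\Phi_d .$$
Let $\tau\to0$ along a sequence on which $\beta^\tau$ converges, and use lower semicontinuity. ∎

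**Lemma 4.** *There is an event $F$, determined by the arrivals and with $\mathbb P(F^c)\le1/T$, on which all schedules are completed. On $F$, the following hold for all $c$ and all phases involved.*

*(i) If $b_{\ell,c}=0$, then $m_{\ell+1,c}\le256L$.*

*(ii) If $b_{\ell,c}>0$, then $n_{\ell-1}p_c\le2b_{\ell,c}$ and $m_{\ell+1,c}\le16n_\ell p_c$.*

*Proof.* Write $\mu_{\ell,c}=n_\ell p_c$. Let $F$ be the event that, for all $c$ and $1\le\ell\le J$,
$$m_{\ell,c}<\max(2\mu_{\ell,c},L),\qquad\text{and}\qquad m_{\ell,c}\ge\mu_{\ell,c}/2\ \text{ whenever }\mu_{\ell,c}\ge2L .$$
Chernoff bounds give $\mathbb P(F^c)\le MJ(e^{-L/6}+e^{-L/4})\le1/T$. Assume that $F$ holds.

If $b_{\ell,c}=0$, then $\mu_{\ell-1,c}<2L$. So $\mu_{\ell+1,c}<128L$, which gives (i).

If $b:=b_{\ell,c}>0$, then $L\le b<2\mu_{\ell-1,c}$. Also $\mu_{\ell-1,c}\le2b$, either by the second condition in $F$ or because $\mu_{\ell-1,c}<2L$. Next, $\mu_{\ell,c}\ge4b\ge2L$, so $m_{\ell,c}\ge2b\ge b+K$. The schedule has at most $b+K$ plays and is therefore completed. Finally, $\mu_{\ell+1,c}\ge L$ gives $m_{\ell+1,c}\le2\mu_{\ell+1,c}=16n_\ell p_c$. ∎

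**Lemma 5.** *Fix an arrival sequence in $F$. If $b_{\ell,c}>0$, then*
$$\mathbb E\max_{u'\in\mathcal U_c,\ u\in S_{\ell+1,c}}\langle u'-u,\theta_{i_c}\rangle\le\mathbb E\Big[4\kappa_\ell w_{\ell,c}+2\sum_{k\le\ell}\frac{n_k}{n_J}w_{k,c}\Big].$$

*Proof.* We drop the index $c$. Let $v_k$ be the largest mean in $S_k$. For a phase with $b_k>0$, let $Z_k$ be the largest absolute error among the estimated means of arms in $S_k$, and put $D_k=(Z_k-\kappa_kw_k)_+$. If $b_k=0$, put $D_k=0$.

Given the past, the scheduled plays of phase $k$ are fixed, and their pooled Gram matrix dominates $H_{i_c}(\beta)$. Each error is thus a centered Gaussian with variance at most $w_k^2$. Since $\kappa_k\ge1$,
$$\mathbb E[D_k\mid\text{past}]\le Kw_k\int_{\kappa_k}^\infty e^{-z^2/2}\,dz\le Kw_ke^{-\kappa_k^2/2}=\frac{n_k}{n_J}w_k .$$

If a best arm of $S_k$ is eliminated, the empirical leader survives and has mean at least $v_k+2\kappa_kw_k-2Z_k$. So $v_k-v_{k+1}\le2D_k$ in every phase. Moreover, each arm of $S_{\ell+1}$ has mean at least
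$$v_\ell-2\kappa_\ell w_\ell-2Z_\ell\ge v_\ell-4\kappa_\ell w_\ell-2D_\ell.$$
Its gap from $v_1$ is therefore at most $4\kappa_\ell w_\ell+2\sum_{k\le\ell}D_k$. Take expectations. ∎

## D Proofs of the Results in Section 6

### D.1 Proof of Theorem 4(a) and (b)

The graphs are those of Alon and Szegedy (1999), whose argument we recall to fix the parameters. Frankl and Rödl (1987) give a constant $\epsilon_0>0$ with the following property. For all large $n$ divisible by 4, a subset of $\{\pm1\}^n$ with no orthogonal pair has density at most $2^{-2\epsilon_0n}$.

Take such an $n>1/\epsilon_0$ and any $m\ge1$. Set $N=\lfloor2^{\epsilon_0nm}\rfloor$ and $d=n^m$. Let each of $u_1,\dots,u_N$ be the normalized tensor product of $m$ independent uniform sign vectors. Join $i$ and $j$ when $u_i\perp u_j$.

The factors of the nodes in an independent set lie in a product of $m$ sets, none of which contains an orthogonal pair. There are at most $2^{m2^n}$ such products. An independent set of size $s=2^n$ therefore exists with probability at most
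$$2^{ms}N^s2^{-2\epsilon_0nms}\le2^{ms(1-\epsilon_0n)}<1 .$$
Fix an outcome with $\alpha<2^n$. Taking $x_i=y_i=u_i$ and $\lambda_i=1$ gives a packing of weight $N$, to which Theorem 1 applies for $T\ge Nd^2$. The complement has $\xi\le d$ and $\bar\chi\ge N/2^n$.

For (a), fix $m>1/(\epsilon_0\epsilon)$ and let $n$ grow. For (b), fix $n$ with $\epsilon_0n>k\log_2n$ and let $m$ grow. ∎

### D.2 Proof of Theorem 4(c)

We regard $s=(a,b,m)\in\Omega:=[0,1]^3$ as a point $(a,b)$ together with a line of slope $m$ through it. Graphs on such pairs appear in Suk and Tomon (2021). The smoothing step below is a simple instance of the high–low method for incidences (see Cohen et al., 2024). Define
$$\psi(s,s')=b'-b-m(a'-a).$$
An *$r$-pair* is obtained by drawing $s\in\Omega$ and $a',m'\in[0,1]$ uniformly, and then choosing $b'$ so that $\psi(s,s')=r$.

**Lemma 6.** *Let $S\subseteq\Omega$ have volume $\delta$. For $r\ge0$, let $I(r)$ be the probability that both members of an $r$-pair lie in $S$. Then $I(r)\ge\delta^3/64-4\delta\sqrt r$.*

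*Proof.* Define
$$g(a,b)=\int\mathbf 1_S(a,b,m)\,dm,\qquad h(m,z)=\int\mathbf 1_S(a,z+ma,m)\,da.$$
Both functions take values in $[0,1]$ and have integral $\delta$. Their supports have areas at most 1 and 2, respectively. With $\mathcal Rg(m,z)=\int g(a,z+ma)\,da$, the substitution $z=b-ma$ gives
$$I(r)=\iint h(m,z)\,\mathcal Rg(m,z+r)\,dm\,dz .$$

In particular, $I(0)=\int_\Omega g(a,b)\,h(m,b-ma)$. The part of $S$ where $g<\delta/4$ has volume at most $\delta/4$. So does the part where $h<\delta/8$. Integrating over the rest of $S$ gives $I(0)\ge\delta^3/64$.

The Fourier transform of $\mathcal Rg(m,\cdot)$ at $\omega$ is $\hat g(-m\omega,\omega)$. By Plancherel's theorem and the bound $|e^{i\phi}-1|^2\le2|\phi|$,
$$\|\mathcal Rg(\cdot,\cdot+r)-\mathcal Rg\|_2^2=\iint\frac{|e^{2\pi ir\omega}-1|^2}{|\omega|}\,|\hat g(\zeta,\omega)|^2\,d\zeta\,d\omega\le4\pi r\delta .$$
Since $\|h\|_2^2\le\delta$, the Cauchy–Schwarz inequality gives $|I(r)-I(0)|\le4\delta\sqrt r$. ∎

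*The graph.* Take an integer $q\ge2^{18}$ and set $r=q^{-5}$. For $\delta=1/q$, Lemma 6 gives $I(r)\ge1/(128q^3)$.

Divide $\Omega$ into $N=q^{36}$ cubes of side $q^{-12}$, and take their centers as nodes. Draw $128q^3N$ independent $r$-pairs. For each pair contained in $\Omega$, join the centers of its two cubes. Moving to the centers changes $\psi$ by at most $3q^{-12}<r$, so the two centers are distinct.

A fixed set of $N/q$ nodes spans no edge with probability at most $e^{-N}$. There are at most $2^N$ such sets, so we may fix an outcome with $\alpha<N/q=N^{35/36}$. At least $N/2$ nodes have degree at most $512q^3$.

*The packing.* For each of these low-degree nodes, put $\lambda_s=1/2$ and
$$e_s=(1,a,b),\quad f_s=\Big(1+\frac{b-ma}{r},\frac mr,-\frac1r\Big),\quad x_s=e_s\otimes f_s,\quad y_s=f_s\otimes e_s .$$
Then $x_s,y_s\in\mathbb R^9$, and
$$\langle x_{s'},y_s\rangle=\Big(1-\frac{\psi(s,s')}r\Big)\Big(1-\frac{\psi(s',s)}r\Big).$$
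This equals 1 when $s=s'$, which is (P1).

On an edge, one factor has modulus at most $3q^{-12}/r$. The other has modulus at most $3/r$, because $|\psi|\le2$. The product thus has modulus at most $9q^{-2}$, and the sum in (P2) is at most
$$\tfrac12\big(1+512q^3\cdot81q^{-4}\big)\le1 .$$
The packing has weight at least $N/4$. Its vectors have norm $O(q^5)$, so Theorem 1 applies for $T\ge CN^2$. ∎

### D.3 Proof of Theorem 5

We count sign patterns, as is done for exact zero patterns in work on the minrank of random graphs (Alon et al., 2020). Call a matrix $B$, indexed by a set of $n$ nodes, *sparse* if it has rank at most $d$, has unit diagonal, and satisfies
$$Z:=\sum_s\sum_{t\in\mathcal N_s\setminus\{s\}}B_{st}^2\le2n .$$
Here $s$ and $t$ range over the index set.

*Step 1: a packing of weight $\Lambda$ yields a sparse matrix with $n\ge\Lambda/(2d)$.* Keep only the heaviest member at each user, which leaves weight $\Lambda'\ge\Lambda/d$. By (P1) and (P2), $\lambda_s\le1$. Retain each user $s$ independently with probability $\lambda_s$, and let $B_{st}=\langle x_t,y_s\rangle$. Then $\mathbb En=\Lambda'$, and (P2) gives $\mathbb EZ\le\Lambda'$. Some outcome has $n-Z/2\ge\Lambda'/2$, as required.

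*Step 2: if $B$ has rank at most $d$, unit diagonal and order $n\ge8d$, then*
$$\sum_{s\ne t}\min(1,B_{st}^2)\ge\frac{n(n-1)}{64d}.$$
Otherwise, averaging gives a principal submatrix of order $8d$ on which this sum is less than $d$. Delete one index for each off-diagonal entry of modulus at least 1. What remains has order $k\ge7d$, trace $k$, and squared Frobenius norm at most $2k$. This contradicts (2).

*Step 3: large sparse matrices are unlikely.* Fix a set of $n\ge Cd^2\nu^{-1}\log N$ nodes, with $C$ large. For a matrix as in Step 2, round each off-diagonal value $\min(1,B_{st}^2)$ down to a multiple of $1/(128d)$. The rounded entries sum to at least $n(n-1)/(128d)$.

Write $B$ as a product of an $n\times d$ and a $d\times n$ matrix. The rounded matrix is then determined by the signs of $128dn^2$ quartic polynomials in $2nd$ variables. Any $P\ge v$ polynomials of degree $D$ in $v$ variables have at most $O(DP/v)^v$ sign patterns (Warren, 1968; Pollack and Roy, 1993). So there are $N^{O(nd)}$ rounded matrices.

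Fix one of them. Its sum over adjacent ordered pairs is a sum of independent variables in $[0,2]$, with mean $\mu\ge\nu n(n-1)/(128d)\ge4n$. By a Chernoff bound, this sum is at most $2n$ with probability at most $e^{-\mu/16}$. A sparse matrix of order $n$ therefore exists with probability at most
$$N^n\,N^{O(nd)}\exp\Big(-\frac{\nu n(n-1)}{2048d}\Big)\le N^{-2n}.$$
Sum over $n$, and apply Step 1 and Lemma 1. ∎

### D.4 Proof of Theorem 6

Take the graph and vectors constructed for Theorem 4(a). Add one node adjacent to all others, whose unit vector lies along a new coordinate. The graph is now connected, $\alpha$ is unchanged, and adjacent vectors are still orthogonal. Give agent $i$ the arms $\pm u_i$.

Suppose that agent $j$ plays $\sigma u_j$ and receives $Y$. Its statistics are functions of $\sigma Y=\langle u_j,\theta\rangle+\sigma\eta$. The signs are chosen before the noise is drawn, so the variables $\sigma\eta$ are independent standard Gaussians under every algorithm. By induction on the round, agent $i$'s action is a function of independent randomness and the past variables $\sigma Y$ of the agents in $\mathcal N_i$.

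Let $z=\langle u_i,\theta\rangle$. Reflecting $\theta$ in $u_i^\perp$ negates $z$ and preserves the means of all neighbors of $i$. The two laws of agent $i$'s information have relative entropy at most $2Tz^2$, and hence total variation distance at most $|z|\sqrt T$. A wrong choice costs $2|z|$. Averaged over $\theta$ and its reflection, agent $i$ thus loses at least $|z|-z^2\sqrt T$ per round.

Draw $\theta$ uniformly from the sphere of radius $\sqrt{d/(12T)}$. This law is invariant under all the reflections. We have $\mathbb Ez^2=1/(12T)$ and $\mathbb Ez^4\le3(\mathbb Ez^2)^2$, so Hölder's inequality gives $\mathbb E|z|\ge1/(6\sqrt T)$. Each agent therefore loses at least $1/(12\sqrt T)$ per round on average. Summing over agents and rounds gives $N\sqrt T/12$. ∎
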